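# Limits of Consistency for Kernel Estimation by Two Agents and a Fusion Center: A Dimension Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan and Johansson call an online kernel estimator consistent if a subsequence of its estimates converges in norm. They study two agents with finite dimensional reproducing kernel Hilbert spaces (RKHS) and propose an extension to infinite dimension. We show that the agents' update rule obstructs this extension.

Take any real continuous kernel with positive diagonal and infinite dimensional RKHS on a compact, connected, locally connected domain, and any non-summable step sizes. For every target in the RKHS and every wrong initial estimate, some noise-free data make an agent's estimates converge uniformly to the target while no subsequence converges in norm. An initial error with two independent zeros can keep a fraction $1-\epsilon$ of its norm forever.

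For two agents with vanishing step sizes, square-summable outputs, and invertible exchange operators summably close to the identity, we obtain an exact trichotomy. Let $m$ be the largest RKHS dimension of an agent with non-summable steps. Convergence is guaranteed if $m\le1$, only a data-dependent convergent subsequence is guaranteed if $2\le m<\infty$, and no subsequence need converge if $m=\infty$.

## 1. Introduction

### 1.1 Motivation and Related Work

In the algorithm ColEst2L of Raghavan and Johansson [1], each agent corrects its model with one sample, and a fusion center combines the corrected models. The consistency argument in [1] first extracts a weakly convergent subsequence. It then uses finite dimension to obtain norm convergence, and infinite dimension is left for future work. The Gaussian, Laplace and Matérn kernels all lie in the omitted case.

The local correction is a relaxed Kaczmarz step. For independent random samples, Griebel and Oswald [2] prove mean square convergence in the RKHS norm for related online algorithms. For arbitrary inputs, Jorgensen, Song and Tian [3, Theorem 2.4] prove norm convergence when the steps are summable. They remark that finer criteria depend on the geometry of the kernel sections.

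Unrestricted products of finitely many orthogonal projections converge weakly [4], and in norm if the subspaces have finite codimension [5]. Paszkiewicz [6] and Kopecká and Müller [7] constructed five and three subspaces, respectively, with a norm divergent product. Kopecká and Paszkiewicz [8] obtained divergence from every nonzero starting point. Kopecká [9] characterized the finite families inside which such subspaces can be placed. Recent work treats weak convergence for countable families [10] and divergence of averaged alternating projections onto convex sets [11].

In these counterexamples the sets are designed to produce divergence. In estimation, the kernel prescribes them. They are hyperplanes, and their unit normals form a norm-compact set. We show that every curve of hyperplanes whose normals span an infinite dimensional space has a divergent product. We are not aware of an earlier result of this generality.

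Two known ideas enter the proof. Many nearby projections can drag a vector with little loss, as in the quantum Zeno effect [12] and in [6, 7]. A closed loop of such projections can produce a rotation [13, 14]. Here the rotation must be obtained from a prescribed, merely continuous curve, and it must create a new zero of the error.

### 1.2 Objective and Contributions

Our objective is to determine how far the consistency statement of [1] can be strengthened. We assume continuous kernels with positive diagonal on a compact, connected, locally connected domain. The contributions are the following.

(i) We show that the zeros of the error can be relocated with arbitrarily small loss of norm. In infinite dimension, two independent zeros suffice to produce any number of further zeros.

(ii) For one agent with an infinite dimensional RKHS and non-summable steps, we construct noise-free data for which no subsequence of the estimates, or of their running averages, converges in norm (Theorem 5.1, Corollary 5.2). For errors with two independent zeros, the trivial bound $\|f_n-f^*\|\le\|f_0-f^*\|$ is optimal even as $n\to\infty$.

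(iii) For two agents with vanishing steps and invertible exchange operators summably close to the identity, we characterize three degrees of consistency (Theorem 5.3).

(iv) We give examples showing that neither connectedness nor positivity of the diagonal can be dropped.

### 1.3 Outline

Section 2 states the problems and Section 3 describes the algorithm. Section 4 reduces the updates to projections and constructs the operations on zeros. Section 5 proves the main results, Section 6 gives examples, and Section 7 concludes. The Appendix proves two lemmas from Section 4.

## 2. Problem Formulation

### 2.1 The Estimation Problem

The following assumption holds throughout Sections 2–5.

**Assumption 1.** The domain $\mathcal X$ is a compact, connected, locally connected metric space. For $i=1,2$, $K^i$ is a real continuous positive semidefinite kernel with $K^i(x,x)>0$ for all $x\in\mathcal X$.

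Compact intervals and convex bodies are examples of such domains. By the Hahn–Mazurkiewicz theorem, $\mathcal X$ is a continuous image of $[0,1]$.

Agent $i$ works in the RKHS $H^i$ of $K^i$ and receives a sample $(x^i_n,y^i_n)$ at iteration $n$. The pair of estimates after that iteration is $\mathbf f_n=(\bar f^1_n;\bar f^2_n)\in H^1\times H^2$.

### 2.2 The Analysis Problems

**Definition 1.** The data are *valid* if $\sum_n (y^i_n)^2<\infty$ for $i=1,2$.

In finite dimension this is the summability condition of [1], because under Assumption 1 the vectors $\psi^i_{(x;y)}$ used there have norm comparable to $|y|$.

**Definition 2.** We distinguish three properties, in decreasing strength. Convergence is in norm.

- **(C1)** $\{\mathbf f_n\}$ converges for all valid data and all $\mathbf f_0$.
- **(C2)** There is an infinite $I\subset\mathbb N$ such that $\{\mathbf f_n\}_{n\in I}$ converges for all valid data and all $\mathbf f_0$.
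- **(C3)** For all valid data there is an infinite $I\subset\mathbb N$ such that $\{\mathbf f_n\}_{n\in I}$ converges for all $\mathbf f_0$.

Strong consistency in [1] is (C2) or (C3), according to whether the index set may depend on the data.

**Problem 1.** Determine how much of its initial error an agent can retain on noise-free data.

**Problem 2.** Characterize (C1), (C2) and (C3) in terms of the kernels and the step sizes.

## 3. The Estimation Algorithm

### 3.1 Estimation at Agents

As in [1], Agent $i$ minimizes $(y^i_n-g(x^i_n))^2+\varrho^i_n\|g-\bar f^i_{n-1}\|^2$ over $g\in H^i$. The minimizer is

$$
f^i_n=\bar f^i_{n-1}+\frac{y^i_n-\bar f^i_{n-1}(x^i_n)}{\varrho^i_n+K^i(x^i_n,x^i_n)}\,K^i(\cdot,x^i_n). \tag{1}
$$

### 3.2 Fusion at Fusion Center

Upload, fusion and download together form an *exchange operator* $X_n$, so that $\mathbf f_n=X_n(f^1_n;f^2_n)$. We write $\mathbb I$ for the identity. The next assumption is used only in Theorem 5.3.

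**Assumption 2.** The parameters satisfy $0<\varrho^i_n\to\infty$. The operators $X_n$ are linear and invertible, and $\sum_n\|X_n-\mathbb I\|<\infty$.

Some restriction on the exchange is needed, since $X_n=\frac12\mathbb I$ sends every trajectory with valid data to zero.

**Remark 1.** Assumption 2 covers the fusion rule of [1] when $H^1\cap H^2=\{0\}$, as in the numerical example there, under the following choices.

The fusion space is then the orthogonal sum $H^1\oplus H^2$, and the downloads are the coordinate projections. Let $k^i_j$ be its kernel section at the anchor point $\bar x^i_j$, and put $S^if=\sum_jf(\bar x^i_j)k^i_j$. The center performs ridge regression with a parameter $\varrho^0_n$ and labels $f^i(\bar x^i_j)+\varrho^0_n\alpha^i_j$. The coefficients $\alpha^i_j$ representing $f^i$ are not unique, and we select those with $f^i=\sum_j\alpha^i_jk^i_j$. The fused function is

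$$
(S^1+S^2+\varrho^0_n)^{-1}\sum_i(S^i+\varrho^0_n)f^i
=f^1+f^2-(S^1+S^2+\varrho^0_n)^{-1}(S^2f^1+S^1f^2). \tag{2}
$$

This formula makes sense in any dimension, for any finite anchor sets. It gives $\|X_n-\mathbb I\|\le(\|S^1\|+\|S^2\|)/\varrho^0_n$. The conditions on $X_n$ therefore hold if $\varrho^0_n>\|S^1\|+\|S^2\|$ and $\sum_n1/\varrho^0_n<\infty$.

## 4. Abstraction of the Algorithm by Projections

We consider one agent and drop the superscript. We allow $\varrho_n\ge0$, which includes the Kaczmarz method, and assume that the steps are non-summable:

$$
\sum_n(1+\varrho_n)^{-1}=\infty. \tag{3}
$$

If $y_n=f^*(x_n)$ with $f^*\in H$, then (1) gives $f_n-f^*=U_n(f_0-f^*)$, where

$$
U_n=A_n(x_n)\cdots A_1(x_1),\qquad
A_n(x)h=h-\frac{h(x)}{\varrho_n+K(x,x)}K(\cdot,x).
$$

These operators are contractions.

Let $C=\{K(\cdot,x)/\sqrt{K(x,x)}:x\in\mathcal X\}$. This set has dense span and is the image of a path $\gamma:[0,1]\to H$. A *flat* is the span of finitely many elements of $C$, possibly none. A function has $r$ *independent zeros* if it is orthogonal to a flat of dimension $r$.

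For a finite dimensional subspace $F$, let $P_F$ be the orthogonal projection onto the complement $F^\perp$. We write $F+c$ for $F+\mathbb Rc$ and $P_c$ for $P_{\mathbb Rc}$.

### 4.1 Operator for a Block of Iterations

**Lemma 4.1.** *Let $E_1,E_2,\dots$ be nonzero flats, let $\epsilon>0$, and let $I\subset\mathbb N$ be infinite. There are inputs and times $0=n_0<n_1<\cdots$ such that, for $l\ge1$:*

1. *$n_l\in I$ and $n_l\ge l\,n_{l-1}$;*
2. *$K(\cdot,x_n)\in E_l$ for $n_{l-1}<n\le n_l$;*
3. *the product $M_l$ of the steps in this block satisfies $\|M_l-P_{E_l}\|\le2^{-l}\epsilon$.*

*In particular, $\|U_{n_l}-P_{E_l}\cdots P_{E_1}\|\le\epsilon$.*

*Proof.* Let $c\in C$ correspond to $x$. The operator $A_n(x)$ fixes $c^\perp$ and multiplies $c$ by $\varrho_n/(\varrho_n+K(x,x))$. By (3), repeating $x$ from any starting time approximates $P_c$ in operator norm.

Let $c_1,\dots,c_r\in C$ span $E_l$. The product $P_{c_r}\cdots P_{c_1}$ fixes $E_l^\perp$ and maps $E_l$ into itself. A vector whose norm it preserves is orthogonal to every $c_j$, so its norm on the finite dimensional space $E_l$ is less than one. Its powers therefore converge to $P_{E_l}$, which gives 2 and 3.

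For $K(\cdot,x)\in E_l$ we have $A_n(x)P_{E_l}=P_{E_l}$. Hence the block can be prolonged until 1 holds without increasing the error. ∎

### 4.2 Operator for Moving Zeros

To exclude every convergent subsequence, we must control the error during all intermediate operations. We therefore fix a flat $Q$ and a tolerance $\eta>0$, and use only flats that nearly contain $Q$.

**Definition 3.** A flat $F$ is *admissible* if $\|P_F|_Q\|<\eta$. A *chain ending at $F_k$* is a product $T=P_{F_k}\cdots P_{F_1}$ with nonzero admissible flats $F_j$. We write $F\leadsto F'$ if, for every $f\perp F$ and $\epsilon>0$, some chain $T$ ending at $F'$ satisfies $\|Tf\|>\|f\|-\epsilon$.

The relation $\leadsto$ is transitive. The flat $Q$ is admissible, and so is every flat containing an admissible one.

A *slide with base $B$* consists of an admissible flat $B$ and a path $\sigma:[0,1]\to C\setminus B$. It joins $B+\sigma(0)$ to $B+\sigma(1)$.

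**Lemma 4.2.** *For every slide, $B+\sigma(0)\leadsto B+\sigma(1)$.*

*Proof.* Put $v(t)=P_B\sigma(t)/\|P_B\sigma(t)\|$. For $g\perp B$,

$$
P_{B+\sigma(t)}g=g-\langle g,v(t)\rangle v(t).
$$

By subdivision and transitivity, we may assume that $\langle v(t),v(1)\rangle\ge\frac12$ for all $t$. Let $f\perp B+\sigma(0)$ be a unit vector, with its sign chosen so that $\langle f,v(1)\rangle\ge0$.

Fix $\delta>0$ and start with $g=f$. At every stage $g$ is orthogonal to $B$ and to some $v(t)$. While $\langle g,v(1)\rangle>\delta$, the intermediate value theorem provides $t'$ with $\langle g,v(t')\rangle=\delta$, and we apply $P_{B+\sigma(t')}$.

This lowers $\|g\|^2$ by $\delta^2$ and lowers $\langle g,v(1)\rangle$ by an amount in $[\delta/2,\delta]$. After at most $2/\delta$ steps we have $0\le\langle g,v(1)\rangle\le\delta$. We then apply $P_{B+\sigma(1)}$. The total loss of squared norm is at most $2\delta+\delta^2$. ∎

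The projections were chosen from the values of the current function, so no regularity of $\sigma$ was needed. The next lemma, proved in Appendix A.1, shows that linear dependences among kernel sections do not block the motion.

**Lemma 4.3.** *Any two nonzero flats $F,F'$ of equal dimension that contain $Q$ are joined by finitely many slides. Hence $F\leadsto F'$.*

### 4.3 Operator for Creating a Zero

In Lemma 4.4 and Proposition 4.5, $v:[0,1]\to V$ is any path of unit vectors in a real Hilbert space such that

$$
\langle v(s),v(t)\rangle>0\ \text{ for all }s,t,\qquad \dim\operatorname{span}v([0,1])=\infty. \tag{4}
$$

Flats refer to the set $v([0,1])$, and all of them are admissible. A two dimensional flat $F$ is *productive* if, for every $f\perp F$ and $\epsilon>0$, some chain $T$ ending at a three dimensional flat satisfies $\|Tf\|>\|f\|-\epsilon$.

**Lemma 4.4.** *Let $p,q\in v([0,1])$ span a two dimensional flat $F$. Suppose that, for $\delta$ in a sequence decreasing to zero, there are paths $p_\delta,q_\delta:[0,1]\to v([0,1])$ starting at $p,q$ such that:*

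1. *$p_\delta\to p$ and $q_\delta\to q$ uniformly;*
2. *$\sup_t\big(\|P_Fp_\delta(t)\|+\|P_Fq_\delta(t)\|\big)=O(\delta)$;*
3. *the parallelogram spanned by $a_\delta=P_Fp_\delta(1)/\delta$ and $b_\delta=P_Fq_\delta(1)/\delta$ has area bounded away from zero.*

*Then $F$ is productive.*

The proof, in Appendix A.2, moves the two zeros repeatedly around a small rectangle. This rotates the plane of $a_\delta$ and $b_\delta$ until the function is orthogonal to $a_\delta$.

For a continuous curve, it is not evident that such paths exist. We show that if no zero could be created, the curve would be regular enough to supply them.

**Proposition 4.5.** *Under (4), some two dimensional flat is productive.*

*Proof.* Suppose not. Let $Z$ be the closure of the set of vectors orthogonal to some three dimensional flat. If $F^\perp\subset Z$, then chains with a single factor show that $F$ is productive. Thus

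$$
\text{for every two dimensional flat }F\text{ there is }f\perp F\text{ with }f\notin Z. \tag{5}
$$

*Step 1: the paths $q_\delta$.* Put $q=v(0)$. Choose $t_1$ with $v(t_1)\ne q$, and let $t_0$ be the last time before $t_1$ at which $v=q$. By (4), $P_qv\ne0$ on $(t_0,t_1]$.

For small $\delta$, let $q_\delta$ follow $v$ from $t_0$ until $\|P_qv\|$ first equals $\delta$. These paths shrink to $q$, and $u_\delta=P_qq_\delta(1)/\delta$ is a unit vector.

Choose a sequence $\delta\downarrow0$ along which $u_\delta$ either converges or has no convergent subsequence. In the first case let $u$ be the limit. In the second case let $u$ be any unit vector orthogonal to $q$. In both cases,

$$
\liminf_{\delta\to0}\operatorname{dist}(u_\delta,\Pi)>0
\quad\text{for every finite dimensional subspace }\Pi\not\ni u. \tag{6}
$$

Set $L=\operatorname{span}(q,u)$ and $O=\{t:v(t)\notin L\}$.

*Step 2: the direction of $P_Lv$ is not locally constant on $O$.* Otherwise it is constant on each component of $O$. By (4), there are seven components whose directions are linearly independent. Pick a point $\tau_j$ in each.

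The set $v([0,1])\cap L$ lies in a two dimensional flat. Take $f$ from (5) for that flat. For three of the seven points, the numbers $\langle f,v(\tau_j)\rangle$ are all zero, all positive, or all negative. The first case gives $f\in Z$. After changing the sign of $f$ if necessary, we may therefore assume that they are positive.

Since $0\notin O$, the left endpoint of each component is mapped into $L$. For small $\lambda>0$, the function $\langle f-\lambda q,v(\cdot)\rangle$ is negative at that endpoint, by (4), and positive at $\tau_j$. It vanishes inside each of the three components, and the corresponding values of $v$ are independent. Letting $\lambda\to0$ gives $f\in Z$, a contradiction.

*Step 3: a Lipschitz graph.* Choose $s\in O$ such that the direction of $P_Lv$ is nonconstant in every neighborhood of $s$. Take $f$ from (5) for $\operatorname{span}(q,v(s))$, and put $r=P_Lv(s)$. For $t$ near $s$ we have $\langle v(t),r\rangle>0$, and we define

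$$
z(t)=\frac{P_qv(t)}{\langle v(t),r\rangle},\qquad \xi(t)=\langle f,z(t)\rangle.
$$

Then $\langle z(t),r\rangle=1$ and $\xi(s)=0$. We claim that, on some interval neighborhood $J$ of $s$ and for some $M$,

$$
\|z(t)-z(t')\|\le M|\xi(t)-\xi(t')|. \tag{7}
$$

If not, there are $t_n,t_n'\to s$ with $z(t_n)\ne z(t_n')$ whose normalized differences $d_n$ satisfy $\langle f,d_n\rangle\to0$. Consider the flats

$$
E_n=\operatorname{span}(q,v(t_n),v(t_n'))=\operatorname{span}(q,d_n,z(t_n)).
$$

The vectors $q,d_n$ are orthonormal and orthogonal to $r$. Hence the bounded vectors $z(t_n)$ have distance at least $1/\|r\|$ from $\operatorname{span}(q,d_n)$, and $\dim E_n=3$. The inner products of $f$ with $q$, $d_n$ and $z(t_n)$ all tend to zero. Gram–Schmidt orthogonalization now gives $P_{E_n}f\to f$, so $f\in Z$. This contradiction proves (7).

Thus $z=\phi\circ\xi$ on $J$, with $\phi$ Lipschitz on the interval $\xi(J)$. By the choice of $s$, the function $P_L\phi$ is nonconstant. A Lipschitz function from an interval to a Hilbert space is differentiable almost everywhere and is the integral of its derivative. So $\xi(J)$ has an interior point $\xi_1$ at which $\phi$ is differentiable and $P_L\phi'(\xi_1)\ne0$.

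Since $r\perp L$, $\langle\phi(\xi_1),r\rangle=1$ and $\langle\phi'(\xi_1),r\rangle=0$,

$$
q,\ u,\ \phi(\xi_1),\ \phi'(\xi_1)\ \text{ are linearly independent.} \tag{8}
$$

*Step 4: the paths $p_\delta$.* Choose distinct $s_1,s_2\in J$ with $\xi(s_1)=\xi_1$ and $\xi>\xi_1$ on the rest of the segment between them. Put $p=v(s_1)$ and $F=\operatorname{span}(p,q)$. Let $p_\delta$ follow $v$ from $s_1$ towards $s_2$ until $\xi$ first equals $\xi_1+\delta$. These paths shrink to $p$, and along them

$$
P_Fv(t)=\langle v(t),r\rangle\,P_F\big(\phi(\xi(t))-\phi(\xi_1)\big)=O(\delta).
$$

Moreover $a_\delta\to a=\langle p,r\rangle P_F\phi'(\xi_1)\ne0$.

Along $q_\delta$ we have $\|P_Fv\|\le\delta$, and $b_\delta=P_Fu_\delta$. The parallelogram spanned by $a$ and $b_\delta$ has area $\|a\|\operatorname{dist}(u_\delta,\Pi)$, where $\Pi=F+\phi'(\xi_1)$. By (8), $u\notin\Pi$, so (6) bounds this area away from zero for small $\delta$. Lemma 4.4 shows that $F$ is productive, a contradiction. ∎

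We return to $C=\gamma([0,1])$ and suppose that $\dim H=\infty$. By compactness, there is $t_*$ such that the image of every neighborhood of $t_*$ has infinite dimensional span. Put $w=\gamma(t_*)$.

**Corollary 4.6.** *Let $w\notin Q$, and let $F,F'\supset Q$ be flats of dimensions $\dim Q+2$ and $\dim Q+3$. Then $F\leadsto F'$, for every tolerance $\eta>0$.*

*Proof.* On a small interval around $t_*$, the path $v=P_Q\gamma/\|P_Q\gamma\|$ satisfies (4) in $V=Q^\perp$. Each flat $E$ of $v$ gives an admissible flat $Q\oplus E$ of $C$, and $P_{Q\oplus E}=P_E$ on $V$.

Let $E$ be productive. Lemma 4.3 takes a vector orthogonal to $F$ to one orthogonal to $Q\oplus E$. Productivity takes it to one orthogonal to a flat of dimension $\dim Q+3$ containing $Q$. Lemma 4.3 then takes it to one orthogonal to $F'$. Each of the three losses is arbitrarily small. ∎

## 5. Limits of Consistency

### 5.1 Lower Bound for One Agent

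**Theorem 5.1.** *Suppose that Assumption 1 and (3) hold and that $\dim H=\infty$. Let $e\in H$ be a unit vector, $F$ a two dimensional flat, and $\epsilon>0$. There is an input sequence such that:*

*(a) $\|U_ne\|\ge\|P_Fe\|-\epsilon$ for all $n$;*

*(b) $U_nh\to0$ weakly, and uniformly on $\mathcal X$, for every $h\in H$;*

*(c) $\big\|U_nh-\frac1n\sum_{k=1}^nU_kh\big\|\to0$ for every $h\in H$.*

*Proof.* Choose a sequence in $C$ that tends to $w$ and is linearly independent together with $w$. Enlarge this independent family, using points of a countable dense subset of $C$, until its span is dense. Then remove $w$ and enumerate the rest as $z_1,z_2,\dots$. Since $w$ is a limit of the remaining points, the flats $Q_j=\operatorname{span}(z_1,\dots,z_j)$, with $Q_0=\{0\}$, have dense union. None of them contains $w$.

Put $F_0=F$ and $F_j=Q_{j+2}$ for $j\ge1$, and start with $P_Fe$. At stage $j\ge0$, apply Corollary 4.6 with $Q=Q_j$ and $\eta=2^{-j}$ to pass from $F_j$ to $F_{j+1}$, losing at most $2^{-j-2}\epsilon$ in norm. Concatenating the chains gives flats $E_1=F,E_2,\dots$ such that

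$$
\|P_{E_l}\cdots P_{E_1}e\|\ge\|P_Fe\|-\epsilon/2,\qquad
\|P_{E_l}h\|\to0\quad(h\in H). \tag{9}
$$

The second statement holds on each $Q_j$ by admissibility, and on $H$ by density. Choose the inputs by Lemma 4.1 with error $\epsilon/2$. Since $\|U_ne\|$ is nonincreasing, (a) follows.

Fix $h$, and put $h_n=U_nh$ and $g_l=P_{E_l}h_{n_{l-1}}$. The norms $\|h_n\|$ converge and $\|h_{n_l}-g_l\|\to0$. Hence

$$
\|h_{n_{l-1}}-g_l\|^2=\|h_{n_{l-1}}\|^2-\|g_l\|^2\to0.
$$

Every step in block $l$ is a contraction fixing $g_l$, so

$$
\max_{n_{l-1}\le n\le n_l}\|h_n-g_l\|\to0. \tag{10}
$$

For $h'\in H$, (9) gives $|\langle g_l,h'\rangle|\le\|h\|\,\|P_{E_l}h'\|\to0$. Thus $h_n\to0$ weakly. The convergence is uniform on $\mathcal X$ because the kernel sections form a compact set. This proves (b).

Finally, let $n$ lie in block $l\ge2$. By (10), all $h_k$ with $n_{l-2}\le k\le n$ are within $o(1)$ of $h_n$. The earlier indices form a proportion at most $n_{l-2}/n_{l-1}\le1/(l-1)$. This proves (c). ∎

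**Corollary 5.2.** *Suppose that Assumption 1 and (3) hold and that $\dim H=\infty$. For any distinct $f_0,f^*\in H$ there are noise-free data for which $f_n\to f^*$ uniformly, while neither the estimates nor their running averages have a norm convergent subsequence. If $f_0-f^*$ has two independent zeros, then for any $\epsilon>0$ the data can be chosen so that also*

$$
(1-\epsilon)\|f_0-f^*\|\le\|f_n-f^*\|\le\|f_0-f^*\|\qquad\text{for all }n.
$$

*Proof.* Let $e$ be the normalized initial error. Four independent elements of $C$ give a pair of two dimensional flats with trivial intersection. One of them, $F$, does not contain $e$. Apply Theorem 5.1 with $\epsilon<\|P_Fe\|$. The errors and their averages are weakly null, and their norms have a positive limit. If $e$ has two independent zeros, take $F\perp e$. ∎

**Remark 2.** Every path $\gamma$ of unit vectors defines a kernel $\langle\gamma(s),\gamma(t)\rangle$ on $[0,1]$. Taking $\varrho_n=0$ gives the statement about curves of hyperplanes in Section 1.1.

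**Remark 3.** Suppose that both agents use the same kernel and parameters, and that the center returns $(f;f)$ whenever it receives $(f;f)$. With identical initial estimates and data, they behave as one agent. Corollary 5.2 then applies even if the fusion rule is nonlinear or has memory.

### 5.2 Main Result

Define

$$
m=\max\Big\{\dim H^i:\ \sum_n1/\varrho^i_n=\infty\Big\},
$$

with $m=0$ if both series converge.

**Theorem 5.3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $m\le1$, then (C1) holds.*

*(ii) If $2\le m<\infty$, then (C3) holds and (C2) fails.*

*(iii) If $m=\infty$, then (C3) fails. Moreover, there are valid data and a proper closed subspace $\mathcal N\subset H^1\times H^2$ such that, for every $\mathbf f_0\notin\mathcal N$, no subsequence of $\{\mathbf f_n\}$ converges in norm.*

*The counterexamples in (ii) and (iii) have all outputs equal to zero.*

*Proof.* Put $\kappa_n=\|X_n-\mathbb I\|$.

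*Positive statements.* A local step $f\mapsto f^+$ satisfies $\varrho(f^+-f)=(y-f^+(x))K(\cdot,x)$. Therefore

$$
\|f^+\|^2-\|f\|^2\le2\langle f^+,f^+-f\rangle
=\frac{2f^+(x)(y-f^+(x))}{\varrho}\le\frac{y^2}{2\varrho}. \tag{11}
$$

For valid data the right side is summable. Since $\prod(1+\kappa_n)<\infty$, every trajectory is bounded. It follows that

$$
\|\bar f^i_n-f^i_n\|=O(\kappa_n),\qquad
\|f^i_n-\bar f^i_{n-1}\|=O(1/\varrho^i_n).
$$

Together with (11), this shows that the increases of $\|\bar f^i_n\|^2$ are summable. Hence $\|\bar f^i_n\|$ converges.

If $\sum1/\varrho^i_n<\infty$, then $\bar f^i_n$ has summable increments and converges. If $\dim H^i=1$, it converges because its modulus converges and its increments vanish. This proves (i).

If $m<\infty$, each component either converges or is bounded in a finite dimensional space. Every trajectory is then relatively compact. For fixed data, the maps $\mathbf f_0\mapsto\mathbf f_n$ have the common Lipschitz constant $\prod(1+\kappa_n)$. Diagonalization over a countable dense set of initial estimates, as in [1], gives (C3).

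*Preparation for the counterexamples.* Suppose that Agent 1 attains $m\ge2$. Set all outputs to zero and give Agent 2 arbitrary inputs. Let $V_{n,k}$ be the linear map $\mathbf f_k\mapsto\mathbf f_n$, and let $W_{n,k}$ be the same map with every exchange replaced by $\mathbb I$. Expanding the product shows that, for any inputs,

$$
\|V_{n,k}-W_{n,k}\|\le\omega_k:=\prod_{j>k}(1+\kappa_j)-1,\qquad \omega_k\to0. \tag{12}
$$

Fix $k$ with $\omega_k<1/10$ and choose the first $k$ inputs arbitrarily. The local steps and the exchanges are invertible, so a suitable $\mathbf f_0$ produces any prescribed $\mathbf f_k$.

*Failure of (C2) in (ii).* Let $I$ be any infinite index set. Choose distinct flats $F,F'\subset H^1$ of dimension $m-1$, and a unit vector $e\perp F$. Repeated use of Lemma 4.3 with $Q=\{0\}$ gives flats $E_l$, among which both $F$ and $F'$ occur infinitely often, such that $\|P_{E_l}\cdots P_{E_1}e\|\ge9/10$.

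Apply Lemma 4.1 from time $k$, with error $1/10$ and block ends $n_l\in I$. For $\mathbf f_k=(e;0)$, (12) gives $\|\bar f^1_{n_l}\|\ge7/10$. Applied within each block, (12) also gives $\operatorname{dist}(\bar f^1_{n_l},E_l^\perp)\to0$. A limit along $I$ would thus have a nonzero first component in $F^\perp\cap F'^\perp=\{0\}$, which is impossible.

*Proof of (iii).* Apply Theorem 5.1 from time $k$, with $e\perp F$ and $\epsilon=1/10$. The function $\nu(\mathbf f_0)=\lim_n\|\bar f^1_n\|$ is a continuous seminorm. By (12), it is at least $4/5$ when $\mathbf f_k=(e;0)$. Its kernel $\mathcal N$ is therefore a proper closed subspace.

Fix any $\mathbf f_0$ and any $j\ge k$. The first component of $W_{n,j}\mathbf f_j$ is weakly null, by Theorem 5.1(b) and the invertibility of the local steps. It differs from $\bar f^1_n$ by at most $\omega_j\|\mathbf f_j\|$. Letting $j\to\infty$ shows that $\bar f^1_n\to0$ weakly. A norm convergent subsequence would therefore force $\nu(\mathbf f_0)=0$. ∎

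## 6. Examples

**A Gaussian agent.** On $[-5,5]$, take $K^1(x,y)=e^{-(x-y)^2}$ and $K^2(x,y)=1+xy+x^2y^2$. Functions in $H^1$ extend to entire functions that are square integrable on $\mathbb R$, so $H^1\cap H^2=\{0\}$. Use $\varrho^1_n=\varrho^2_n=n$ and the fusion rule (2) with $\varrho^0_n=(1+\|S^1\|+\|S^2\|)n^2$.

Theorem 5.3(iii) gives valid data for which an open dense set of initial estimates has no convergent subsequence. The mechanism is explicit for this kernel. At distinct points $s,t$, the two kernel sections and their derivatives are independent, so Lemma 4.4 applies directly. Moving the zeros at $s$ and $t$ around small rectangles rotates the error until its derivative at $s$ nearly vanishes. The nearly double zero then splits in two.

**Connectedness cannot be dropped.** On the compact set $\{0\}\cup\{1/j:j\ge1\}$, take the continuous kernel $K(x,y)=1+x^2\mathbf 1_{\{x=y\}}$. Its RKHS has an orthonormal basis $e_0,e_1,\dots$ with $K(\cdot,0)=e_0$ and $K(\cdot,1/j)=e_0+e_j/j$.

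Write $h=\sum h_je_j$. A step at $1/j$ acts on the pair $(h_0,jh_j)$ by

$$
\begin{pmatrix}1-\theta&-\theta/j^2\\-\theta&1-\theta/j^2\end{pmatrix},
\qquad\theta=\frac1{\varrho+1+j^{-2}}.
$$

Both absolute column sums equal one. A step at $0$ only shrinks $h_0$. Hence no step increases $|h_0|+\sum_{j\ge1}j|h_j|$, whose sublevel sets are compact. Finitely supported vectors are dense and the $U_n$ are contractions, so every noise-free trajectory is relatively compact, although $\dim H=\infty$.

**Positivity of the diagonal cannot be dropped.** On $[0,1]$, take $K(x,y)=\sum_j2^{-j}\varphi_j(x)\varphi_j(y)$, where the $\varphi_j:[0,1]\to[0,1]$ are nonzero continuous functions with disjoint supports. Every $A_n(x)$ is diagonal in the orthonormal basis $\{2^{-j/2}\varphi_j\}$, with entries in $[0,1]$. Every noise-free trajectory therefore converges in norm.

## 7. Conclusion and Future Work

Under Assumptions 1 and 2, convergent subsequences are guaranteed exactly when every agent with non-summable steps has a finite dimensional space. Full convergence, and even a data-independent subsequence, already fails in dimension two. An infinite dimensional extension of [1] in this setting must restrict the inputs, use summable steps, or weaken the topology.

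Our input sequences are adversarial, and we have not estimated their block lengths. The trichotomy does not cover exchanges that stay away from the identity, as may occur for overlapping spaces. It would also be useful to identify the recurrence conditions on the inputs that restore norm convergence.

## Appendix

### A.1 Proof of Lemma 4.3

The first statement is a form of Whitney's connectivity argument for linear dependence [15].

**Proposition A.1.** *Let $G$ be a flat, and let $a,a'$ be joined by a path in $C\cap G$. Some flat $B\subset G$ of dimension $\dim G-1$ contains neither $a$ nor $a'$.*

*Proof.* Choose a basis $b_1=a,b_2,\dots,b_r$ of $G$ from $C$, and take supports of vectors in this basis. Join two indices by an edge if both belong to the support of some $c\in C\cap G$.

The support of each such $c$ lies in one component of this graph. That component is locally constant in $c$, because nonzero coordinates remain nonzero nearby. Hence $\operatorname{supp}a'$ lies in the component of the index $1$.

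Take a shortest walk $1=i_0,\dots,i_k$ to $\operatorname{supp}a'$, and let $c_j$ witness the edge $i_{j-1}i_j$. By minimality, $\operatorname{supp}c_j$ meets the walk exactly in $\{i_{j-1},i_j\}$, and $\operatorname{supp}a'$ meets it exactly in $\{i_k\}$.

Let $B$ be spanned by $c_1,\dots,c_k$ and the $b_i$ with $i$ outside the walk. These are $r-1$ vectors. A functional $\ell$ on $G$ that annihilates them satisfies $\ell(b_{i_j})=\theta_j\ell(b_{i_{j-1}})$ with fixed $\theta_j\ne0$. Such functionals therefore form a line, and a nonzero one vanishes at neither $a$ nor $a'$. ∎

Write $F\approx F'$ if $F$ and $F'$ are joined by finitely many slides, possibly none. Slides can be reversed, so this is an equivalence relation.

**Proposition A.2.** *If $G$ is admissible, then all flats $G+c$ with $c\in C\setminus G$ are equivalent.*

*Proof.* Let $\sigma:[0,1]\to C$ be a path with endpoints outside $G$, and put $O=\{t:\sigma(t)\notin G\}$. The class $\chi(t)$ of $G+\sigma(t)$ is locally constant on $O$. Suppose that $\chi(0)\ne\chi(1)$, and set

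$$
\tau=\sup\{t\in O:\chi(t)=\chi(0)\},\qquad
\tau'=\inf\{t\in O:t>\tau\}.
$$

Local constancy gives $\tau\notin O$, and then $\sigma([\tau,\tau'])\subset G$. Let $B$ be given by Proposition A.1 for $\sigma(\tau)$ and $\sigma(\tau')$.

Choose $t<\tau$ and $t'>\tau'$ in $O$, with $\chi(t)=\chi(0)$, and put $c=\sigma(t)$ and $c'=\sigma(t')$. By taking $t,t'$ close to $\tau,\tau'$, we ensure that $\sigma$ avoids $B$ on $[t,\tau]\cup[\tau',t']$. We also ensure that $B+c$ and $B+c'$ are admissible, since their projections approach $P_G$ in operator norm.

We have $\chi(t')\ne\chi(t)$, so $c'\notin G+c$. Let $s$ be the last time in $[\tau',t']$ with $\sigma(s)\in G+c$. If $\sigma(s)\notin G$, then $\sigma|_{[s,t']}$ is a slide with base $G$ from $G+c$ to $G+c'$, which is impossible.

Thus $\sigma(s)\in G\setminus B$. Since $(B+c)\cap G=B$, the path $\sigma|_{[s,t']}$ avoids $B+c$. It is a slide with that base, and it gives

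$$
G+c=B+c+\sigma(s)\approx B+c+c'.
$$

The symmetric argument on $[t,\tau]$ gives $G+c'\approx B+c+c'$. This contradicts $\chi(t')\ne\chi(t)$. ∎

*Proof of Lemma 4.3.* For admissible $G\ne H$, denote the class in Proposition A.2 by $[G]$.

Consider a slide $G_t=B+\sigma(t)$ through proper subspaces of $H$. Given $t_0$, choose $c\in C\setminus G_{t_0}$. For $t$ near $t_0$ we have $\sigma(t)\notin B+c$, so the flats $G_t+c$ are joined by slides with base $B+c$. Hence $[G_t]$ is locally constant, and $G\approx G'$ implies $[G]=[G']$.

We now induct on the dimension, starting from the single flat $Q$. Write two larger flats of equal dimension as $G+c$ and $G'+c'$, where $G,G'\supset Q$ are flats of dimension one less. By induction $G\approx G'$, so $G+c\approx G'+c'$. Lemma 4.2 gives the last assertion. ∎

### A.2 Proof of Lemma 4.4

Let $p^*,q^*\in F$ be the basis dual to $p,q$. By (4),

$$
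\mu=\langle p^*,q^*\rangle=-\frac{\langle p,q\rangle}{1-\langle p,q\rangle^2}\ne0.
$$

Define uniformly bounded skew operators on $F^\perp$ by

$$
R_\delta h=\mu\big(\langle h,a_\delta\rangle b_\delta-\langle h,b_\delta\rangle a_\delta\big).
$$

Fix $N\in\mathbb N$. We claim that for every unit vector $h\perp F$ there is a chain $T$ with

$$
\|Th-h-\delta^2R_\delta h\|\le M\delta^2/N+o(\delta^2). \tag{13}
$$

Here $M$ is independent of $N,\delta,h$. For fixed $N$, all remainder terms below are uniform in $h$.

*The loop.* Put $\xi=\langle h,p_\delta(1)\rangle$ and $\zeta=\langle h,q_\delta(1)\rangle$. By the intermediate value theorem, the two paths contain points $p_0=p,\dots,p_N=p_\delta(1)$ and $q_0=q,\dots,q_N=q_\delta(1)$ with

$$
\langle h,p_j\rangle=j\xi/N,\qquad\langle h,q_k\rangle=k\zeta/N.
$$

Let $\alpha_j=P_Fp_j$ and $\beta_k=P_Fq_k$. These vectors are $O(\delta)$. For small $\delta$, the flat $F_{jk}=\operatorname{span}(p_j,q_k)$ is the graph of a linear map $\Gamma_{jk}:F\to F^\perp$, with $\Gamma_{00}=0$. The components of $p_j,q_k$ in $F$ tend to $p,q$, so for $z\in F$,

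$$
\Gamma_{jk}z=\langle z,p^*\rangle\alpha_j+\langle z,q^*\rangle\beta_k+o(\delta)\|z\|,
\qquad
\Gamma_{jk}^*h=\frac{j\xi}{N}p^*+\frac{k\zeta}{N}q^*+o(\delta). \tag{14}
$$

Let $T$ apply the projections $P_{F_{jk}}$ as $(j,k)$ moves in unit steps around

$$
(0,0)\to(N,0)\to(N,N)\to(0,N)\to(0,0).
$$

*Effect of one loop.* The vectors orthogonal to the graph of $\Gamma$ are those of the form $g-\Gamma^*g$ with $g\in F^\perp$. Project such a vector onto the orthogonal complement of the graph of $\Gamma'$. By the normal equations, this replaces $g$ by

$$
g-\Gamma'(\mathbb I+\Gamma'^*\Gamma')^{-1}(\Gamma'-\Gamma)^*g.
$$

Each of the $4N$ steps changes $g$ by $O(\delta^2)$. Hence

$$
Th=h-\sum\Gamma'(\Gamma'-\Gamma)^*h+O(\delta^4),
$$

where the sum runs over consecutive pairs $\Gamma,\Gamma'$ on the loop. By (14), up to $o(\delta^2)$, the horizontal sides contribute

$$
\frac\xi N\Big(\sum_{j=1}^N\Gamma_{j0}-\sum_{j=0}^{N-1}\Gamma_{jN}\Big)p^*
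=\frac\xi N\|p^*\|^2\alpha_N-\mu\xi\beta_N
$$

to the sum, and the vertical sides contribute

$$
\frac\zeta N\Big(\sum_{k=1}^N\Gamma_{Nk}-\sum_{k=0}^{N-1}\Gamma_{0k}\Big)q^*
=\frac\zeta N\|q^*\|^2\beta_N+\mu\zeta\alpha_N.
$$

Since $\mu(\xi\beta_N-\zeta\alpha_N)=\delta^2R_\delta h$, this proves (13).

*Iteration.* Let $f\perp F$ be a unit vector. The group $\exp(\theta R_\delta)$ rotates the plane of $a_\delta,b_\delta$ and fixes its orthogonal complement. Its angular speed is $|\mu|$ times the area in hypothesis 3, which is bounded away from zero. There are therefore bounded times $\theta_\delta\ge0$ such that $f_\delta=\exp(\theta_\delta R_\delta)f$ is orthogonal to $a_\delta$.

Apply (13) to $h=\exp(l\delta^2R_\delta)f$ for $0\le l<\lfloor\theta_\delta/\delta^2\rfloor$, and compose the resulting chains. Chains are linear contractions, so the errors add. The composite $T$ satisfies

$$
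\|Tf-f_\delta\|\le M'/N+o(1),
$$

with $M'$ independent of $N$ and $\delta$.

The unit vector $f_\delta$ is orthogonal to the three dimensional flat $E=F+p_\delta(1)$. Hence $\|P_ETf\|\ge1-M'/N-o(1)$. Choosing first $N$ large and then $\delta$ small completes the proof. ∎
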